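# On rounding complex semidefinite relaxations via the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** So, Zhang and Ye showed that Gaussian rounding of an optimal semidefinite programming (SDP) solution approximates the maximum of a positive semidefinite Hermitian form over the $k$th roots of unity within a factor of $(k\sin\frac{\pi}{k})^2/(4\pi)$ in expectation. We give a simpler proof, for the same algorithm and with the same constant. It consists of one scalar expectation and one application of the triangle inequality. No correlation involving two different coordinates and the rounding function is computed, and neither series expansions nor duality are used. The same idea also shortens the proof of their $\Omega(1/\log n)$ guarantee for Hermitian forms with zero diagonal in unit-modulus variables.

**Keywords** Complex semidefinite programming · Randomized rounding · Little Grothendieck inequality

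**Mathematics Subject Classification** 90C20 · 90C22 · 90C27

## 1 Introduction

Since the work of Goemans and Williamson [6,7], a standard way to approximate a hard quadratic problem has been to solve an SDP relaxation, sample a Gaussian vector with the solution as its covariance, and round each coordinate. The analysis must then control what rounding does to the cross terms of the objective.

We revisit this question for the problems

$$
\begin{array}{ll}\text{maximize} & z^HQz\\ \text{subject to} & z_j\in\{1,\omega,\dots,\omega^{k-1}\},\qquad j=1,\dots,n,\end{array}\tag{1}
$$

and

$$
\begin{array}{ll}\text{maximize} & z^HQz\\ \text{subject to} & |z_j|=1,\qquad j=1,\dots,n,\end{array}\tag{2}
$$

where $Q\in\mathbb C^{n\times n}$ is Hermitian, $k\ge2$ and $\omega=e^{2\pi i/k}$. The main theorem of So, Zhang and Ye [15, Theorem 1] gives the approximation ratio $(k\sin\frac\pi k)^2/(4\pi)$ for (1) when $Q\succeq0$. Zhang and Huang [16] obtained the same ratio. Its limit $\pi/4$ is the ratio known for (2) when $Q\succeq 0$ [4,16], and its real counterpart is Nesterov's $2/\pi$ [12].

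We know of three earlier routes to such bounds. Write $Z^*$ for the SDP solution, $\xi$ for the Gaussian vector and $\hat z$ for its rounding.

The first route evaluates $\mathrm E[\hat z_l\overline{\hat z_m}]$ as a function of $Z^*_{lm}$, expands it in a series and applies the Schur product theorem [12,16].

The second, due to Rietz [14] and used in [2,3,15], gives the shortest published proof for (1) that we know. It uses the joint normal law of two coordinates to prove that, for a constant $c$,

$$
\mathrm E[\xi_l\overline{\hat z_m}]=cZ^*_{lm}\qquad\text{for all } l,m.\tag{3}
$$

It then expands the covariance matrix of $\hat z-c\xi$ and uses its positivity.

The third is the classical proof of the little Grothendieck theorem, which concerns the real and continuous problems (see [13, Sect. 5]). Like ours, it needs only a scalar Gaussian moment. However, it passes to the adjoint operator, so that in effect it rounds a vector on the dual side, such as $Q\xi$. A further argument is needed to transfer its conclusion to $\hat z$.

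Our proof uses the optimality of $Z^*$ in place of these steps. Subtracting a small multiple of $\hat z$ from $\xi$ shrinks the mean square of every coordinate by the same factor. Since $\xi$ is optimal, the expected objective value must shrink at least in proportion. By the triangle inequality, this can happen only if $\hat z$ itself has a large expected objective value. Thus (3), the principal lemma of [15], is not needed, and neither is the covariance expansion. Apart from the triangle inequality, we use only the fact that the SDP is a relaxation and the scalar expectation that produces the constant.

The ingredients have precedents. Reading the SDP as an optimization over random vectors is standard. Bounding a remainder by the SDP value itself occurs in proofs of Grothendieck's inequality [2,14]. Perturbing a maximizer is the method of Kaijser [9] and Haagerup [8] for the noncommutative inequality, and first-order optimality conditions are a basic tool for low-rank formulations of the SDP [10]. We have not found the combination given here in the literature. The algorithms and guarantees are those of [15]; our contribution is the analysis.

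Section 2 recalls the relaxation and the algorithm, and Sect. 3 proves the main theorem. Section 4, which is not needed for that proof, treats the second theorem of [15]. Section 5 concludes.

## 2 The relaxation and the algorithm

With $Q\bullet Z=\operatorname{tr}(QZ)$, the relaxation of both (1) and (2) is

$$
\begin{array}{ll}\text{maximize} & Q\bullet Z\\ \text{subject to} & Z_{jj}=1,\qquad j=1,\dots,n,\\ & Z\succeq0.\end{array}\tag{4}
$$

Let $w$ be its optimal value. For a square-integrable random vector $x$ in $\mathbb C^n$, put

$$
q(x)=\mathrm E[x^HQx]=Q\bullet \mathrm E[xx^H].
$$

**Lemma 1** *If $\mathrm E|x_j|^2=s$ for every $j$, then $q(x)\le sw$.*

*Proof* If $s>0$, then $\mathrm E[xx^H]/s$ is feasible for (4). If $s=0$, then $x=0$ almost surely. □

For deterministic $x$ and $s=1$, this is the usual statement that $w$ is an upper bound on the optimal values of (1) and (2).

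**Algorithm** [15]

*Step 1.* Find an optimal solution $Z^*$ of (4) and factor it as $Z^*=VV^H$.

*Step 2.* Set $\xi=Vr$, where $r$ has independent standard complex normal entries.

*Step 3.* Round each $\xi_j$ to a feasible value $\hat z_j$, by the rule specified below for each problem.

As in [15], we take Step 1 to be exact. Inexact solutions are treated at the end of Sect. 3.

Since $\mathrm E[\xi\xi^H]=Z^*$, we have $q(\xi)=w$, and each $\xi_j$ is standard complex normal. That is, $|\xi_j|^2$ is exponential with mean 1, and $\arg\xi_j$ is uniform and independent of $|\xi_j|$.

## 3 The discrete problem with $Q$ positive semidefinite

For Problem (1), let $\hat z_j$ be the $k$th root of unity nearest to $\xi_j$. Ties have probability zero.

**Theorem 1** ([15, Theorem 1]) *Let $Q\succeq0$ and $k\ge2$. Then*

$$
\mathrm E[\hat z^HQ\hat z]\ \ge\ \frac{(k\sin\frac\pi k)^2}{4\pi}\,w .
$$

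*In particular, the algorithm approximates (1) within this factor in expectation.*

*Proof* The angle $\theta$ from $\xi_j$ to $\hat z_j$ is uniform on $[-\pi/k,\pi/k]$ and independent of $|\xi_j|$. Hence, for every $j$,

$$
c:=\operatorname{Re}\mathrm E[\overline{\xi_j}\hat z_j]=\mathrm E|\xi_j|\cdot \mathrm E\cos\theta=\Gamma(\tfrac32)\,\frac{\sin(\pi/k)}{\pi/k}=\frac{k\sin(\pi/k)}{2\sqrt\pi}.
$$

For $t>0$, every coordinate of $\xi-t\hat z$ therefore has mean square $1-2ct+t^2$.

Since $Q\succeq0$, the quantity $\|x\|:=\sqrt{q(x)}$ is the $L^2$ norm of $Q^{1/2}x$, so it obeys the triangle inequality. Together with Lemma 1, this gives

$$
\sqrt w=\|\xi\|\ \le\ t\|\hat z\|+\|\xi-t\hat z\|\ \le\ t\|\hat z\|+\sqrt{1-2ct+t^2}\,\sqrt w.\tag{5}
$$

As $\sqrt{1+u}\le1+u/2$, it follows that $\|\hat z\|\ge(c-t/2)\sqrt w$. Letting $t\to0$ and squaring, we obtain $q(\hat z)\ge c^2w$. □

The two corollaries drawn in [15] follow as well.

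**Corollary 1** *MAX-3-CUT with real edge weights and a positive semidefinite Laplacian $L$ can be approximated in expectation within $27/(16\pi)>0.537$.*

*Proof* Label the three parts by the cube roots of unity. Then $|z_l-z_m|^2$ equals 3 on cut edges and 0 on the others, so $z^HLz$ is three times the weight of the cut. Apply Theorem 1 with $k=3$. □

**Corollary 2** *If $Q\succeq0$, the rounding $\hat z_j=\xi_j/|\xi_j|$ approximates (2) in expectation within $\pi/4$.*

*Proof* The proof of Theorem 1 applies with $\theta=0$, which gives $c=\sqrt\pi/2$. □

**Remarks** (i) The proof uses only the equality $q(\xi)=w$ and the law of each single coordinate. Joint normality, on which (3) rests, plays no role. For the real problem, a real Gaussian vector and $\hat z_j=\operatorname{sign}\xi_j$ give $c=\sqrt{2/\pi}$, and (5) proves Nesterov's bound.

(ii) The argument tolerates an inexact Step 1. Suppose that it returns a feasible matrix of value at least $(1-\varepsilon)w$, where $0<\varepsilon<1$. Then $\|\xi\|\ge(1-\varepsilon)\sqrt w$, and both inequalities in (5) still hold. Thus $\|\hat z\|\ge(c-t/2-\varepsilon/t)\sqrt w$, and the choice $t=\sqrt{2\varepsilon}$ gives

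$$
\|\hat z\|\ge(c-\sqrt{2\varepsilon})\sqrt w.
$$

As usual, the loss can therefore be made arbitrarily small in polynomial time. For feasible matrices far from optimal, which the algorithm does not produce, (3) gives information that (5) does not.

## 4 The continuous problem with $Q$ of zero diagonal

Now let $Q\ne0$ be Hermitian with zero diagonal. Write $\|Q\|_F$ for its Frobenius norm, and set

$$
\beta=\max\Big\{5,\ \frac{\sum_{l,m}|Q_{lm}|}{\|Q\|_F}\Big\},\qquad T=\sqrt{2\log\beta}.
$$

We use the rounding of [15], a complex version of that of Charikar and Wirth [5]. First put $y_j=\xi_j/\max\{T,|\xi_j|\}$. Then, independently for each $j$, put $\hat z_j=\pm y_j/|y_j|$ with probabilities $(1\pm|y_j|)/2$. Given $y$, the $\hat z_j$ are independent with means $y_j$. Since the diagonal of $Q$ vanishes, $q(\hat z)=q(y)$.

The following is Theorem 2 of [15], with its unspecified constant $C$ equal to 1. The triangle inequality is no longer available, but we can still perturb $\xi$ and apply Lemma 1.

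**Theorem 2** *If $Q\neq0$ is Hermitian with zero diagonal, then $\mathrm E[\hat z^HQ\hat z]\ge w/(3\log\beta)$.*

*Proof* The standard test matrix $I+Q/\|Q\|_F$ is feasible for (4), so $w\ge\|Q\|_F$. (This replaces the appeal to [1] made in [15].)

Let $\eta=\xi-Ty$. Each $\eta_j$ is a nonnegative multiple of $\xi_j$ and has modulus $(|\xi_j|-T)_+$. Hence $\sigma=\mathrm E|\eta_j|^2$ and $\delta=\mathrm E[\overline{\xi_j}\eta_j]$ do not depend on $j$, and

$$
0\le\sigma\le\delta\le \mathrm E\big[(|\xi_j|^2-T^2)_+\big]=e^{-T^2}=\beta^{-2}.
$$

By Lemma 1,

$$
q(\xi-t\eta)\le(1-2\delta t+\sigma t^2)\,w\qquad\text{for all real }t,
$$

with equality at $t=0$. Both sides are polynomials in $t$, so their linear coefficients agree. Thus $q(\xi-t\eta)=(1-2\delta t)w+t^2q(\eta)$.

The Cauchy–Schwarz inequality gives $|q(\eta)|\le\sigma\sum_{l,m}|Q_{lm}|\le w/\beta$. Taking $t=1$ and using $\beta\ge5$, we conclude that

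$$
2\log\beta\cdot q(\hat z)=q(Ty)\ \ge\ \Big(1-\frac2{\beta^2}-\frac1\beta\Big)w\ \ge\ \frac{18}{25}\,w\ \ge\ \frac23\,w.\qquad\square
$$

Since $\sum_{l,m}|Q_{lm}|\le n\|Q\|_F$, we have $\beta\le\max\{5,n\}$, and the ratio is $\Omega(1/\log n)$. As noted in [15], this order also follows from [11].

## 5 Conclusion

For $Q\succeq0$, the guarantee of So, Zhang and Ye follows from the optimality of the SDP solution and the triangle inequality. The ratio is the squared correlation between one Gaussian variable and its rounding. Because the argument does not need joint normality, it may be useful for sampling schemes whose pairwise correlations are hard to compute.
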